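\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm,algorithmic}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\stmt}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\rem}{\par\medskip\noindent\emph{Remarks:}\ }
\allowdisplaybreaks

\begin{document}
\title{Federated Policy Optimization Takes $\tilde\Theta(\epsilon^{-3})$ Episodes and $\tilde\Theta(\epsilon^{-1})$ Communication Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to logarithmic factors, the best gradient convergence bound that any algorithm can attain in federated multi-agent reinforcement learning. Several learners each control $m$ agents with a shared policy in a copy of an unknown environment of horizon $H$. They communicate with their neighbors and, periodically, with a server. Let $\sigma=G\sqrt{mH}$, where $G$ measures the policy's score. We prove that finding a policy with gradient norm at most $\epsilon$ takes $\tilde\Theta((\sigma/\epsilon)^3)$ episodes. Dividing these episodes among the learners takes $\tilde\Theta(\sigma/\epsilon)$ server rounds, whereas earlier federated policy gradient bounds require order $\epsilon^{-2}$ rounds. Both statements follow from one formula, which is tight for every topology, averaging period and profile of sampling speeds. The lower bound is information-theoretic. It holds for bounded rewards, unconstrained parameters and the ordinary Gaussian policy in logarithmic dimension, even if the algorithm explores with arbitrary actions and sends arbitrary messages.
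\end{abstract}

\section{Introduction}
Policy optimization spends most of its time interacting with the environment. Federated learning (FL) shortens this time by letting several learners collect experience in parallel, at the price of communication. Xu, Li, Zhao and Zhang \cite{xu} studied this trade-off for federated multi-agent reinforcement learning (FMARL). They bounded the gradient norm under periodic averaging, under unequal numbers of local updates, and under consensus steps between neighbors. They then compared methods by the error reduction per unit of cost. Their work raises the question of which error is the smallest possible for given resources.

The usual analyses cannot answer this question, because they treat the environment as a stochastic gradient oracle. An episode is more informative than a gradient. The learner knows its policy, so it can reweight the episode to evaluate other policies. It can also act in ways that no policy in its class would. Oracle lower bounds therefore do not apply to reinforcement learning (RL), and methods designed for oracles may communicate more than necessary.

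This paper works directly with episodes. We show that one batch supports a long sequence of variance-reduced updates, which can move the parameters by a distance that does not depend on $\epsilon$. We then construct an environment in which no algorithm can do substantially better. Table~\ref{tab:cmp} compares the results with the closest earlier bounds.

\begin{table}[ht]
\centering\footnotesize
\caption{Cost of reaching $\|\nabla J\|\le\epsilon$ with $N$ learners. Other parameters are suppressed.}
\label{tab:cmp}
\begin{tabular}{lccl}
\toprule
Result & Total samples & Server rounds & Scope\\
\midrule
Periodic averaging \cite{xu} & $O(\epsilon^{-4})$ & $O(N\epsilon^{-2})$ & gradient oracle\\
Federated momentum \cite{wang} & $O(\epsilon^{-3})$ & $O(\epsilon^{-2})$ & also covers different environments\\
Lower bound of \cite{arj} & $\Omega(\epsilon^{-3})$ & -- & gradient oracle, dimension $\mathrm{poly}(1/\epsilon)$\\
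\midrule
Theorem 1 & $O(\epsilon^{-3})$ & $O(\epsilon^{-1})$ & smooth policies\\
Theorem 2 & $\tilde\Omega(\epsilon^{-3})$ & $\tilde\Omega(\epsilon^{-1})$ for speedup & all algorithms, logarithmic dimension\\
\bottomrule
\end{tabular}
\end{table}

The paper makes three contributions.
\begin{itemize}
\item We prove that every RL algorithm needs $\tilde\Omega((\sigma/\epsilon)^3)$ episodes to find any $\epsilon$-stationary policy. To our knowledge this is new even for one learner, one agent and horizon one.
\item We give a sample-reuse method that attains this number of episodes with linear speedup and $O(\sigma/\epsilon)$ rounds. The number of rounds is also optimal up to logarithms. Under gradient domination, logarithmically many rounds suffice.
\item We characterize the optimal gradient norm for every combination of topology, number of local interactions, averaging period and sampling speeds.
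\end{itemize}

Section~\ref{sec:rel} reviews earlier work. Sections~\ref{sec:pre} and~\ref{sec:model} state the assumptions and the system model. Section~\ref{sec:up} presents the method, Section~\ref{sec:low} the lower bound, and Section~\ref{sec:case} three applications. Section~\ref{sec:con} concludes. The proofs are in the appendices.

\section{Related Works}\label{sec:rel}
We express all rates in terms of the gradient norm, not its square. Variance reduction was brought to policy gradients in \cite{papini}, and $O(\epsilon^{-3})$ episodes were shown to suffice in \cite{shen,xgg}. Truncated steps were used in \cite{zhang} to control the importance weights. Wang et al.\ \cite{wang} obtained the same sample complexity with linear speedup in FL. Our method combines two existing ideas. One is the recursive estimator with normalized steps of SPIDER \cite{fang}. The other is off-line optimization of a reweighted objective near the sampling policy, as in PPO \cite{ppo} and POIS \cite{pois}. The observation behind Theorem~1 is that a full SPIDER epoch fits in the region where one batch can be reweighted.

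The rate $\epsilon^{-3}$ is often called optimal on the strength of \cite{arj}. That theorem concerns algorithms that see only stochastic gradients of a high-dimensional function. Paczolay et al.\ \cite{pac} carried it over to policy gradient algorithms with restricted access to the problem. The access model and the assumptions matter. When all pairs of policies have bounded divergence, reusing trajectories gives order $\epsilon^{-2}$, up to logarithmic and dimension factors \cite{mont}. Theorem~2 excludes that rate for Gaussian policies with unconstrained means. Our construction borrows the idea of a hidden path that climbs against a descending background from \cite{vav,bm}, and the stagewise progress argument from \cite{arj}. It must also hide the path from noisy value queries, survive Gaussian smoothing, and hide all stationary points of a bounded function.

Lower bounds based on the causal past of a query were developed in \cite{w18}, and the convex intermittent-communication problem was solved in \cite{w21}. For non-convex problems with similar local objectives, \cite{patel} reaches order $\epsilon^{-1}$ rounds, but its long local phases run on a single machine. Sample reuse in convex FL under interpolation is studied in \cite{nov}. In that setting the sampling distribution does not depend on the model. The communication cost of federated RL has been analyzed for tabular Q-learning \cite{salgia,jiao} and for linear function approximation \cite{liang}. Those results do not cover general parameterized policies.

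\section{Preliminaries}\label{sec:pre}
A team of $m$ agents interacts with an environment for $H$ steps. At each step, every agent draws its action from a shared policy $\pi_\theta(\cdot|o)$, where $o$ is its local observation and $\theta\in\Rr^d$. The draws are conditionally independent. An episode $\omega$ thus contains $n=mH$ decisions $(o_l,a_l)$, and it yields a team return $Z(\omega)\in[0,1]$. The objective is $J(\theta)=\Ex_\theta Z$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $c,C$ for positive absolute constants.

\stmt{Assumption 1 (\underline{A1})}The density $\pi_\theta(a|o)$ is positive and twice continuously differentiable in $\theta$. There is $G>0$ such that, for all $\theta$ and $o$, with $a\sim\pi_\theta(\cdot|o)$:
\begin{enumerate}
\item (Score) $\Ex\|\nabla\log\pi_\theta(a|o)\|^8\le G^8$;
\item (Curvature) $\Ex\|\nabla^2\log\pi_\theta(a|o)\|^4\le G^8$;
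\item (Local overlap) $\Ex\,(\pi_{\theta'}(a|o)/\pi_\theta(a|o))^3\le\exp(G^2\|\theta'-\theta\|^2)$ whenever $\|\theta'-\theta\|\le1/G$.
\end{enumerate}
We put $\sigma:=G\sqrt{mH}$.

\rem The common assumptions $\|\nabla\log\pi\|\le G_0$ and $\|\nabla^2\log\pi\|\le G_0^2$ imply \underline{A1} with $G=3G_0$. Indeed, let $x=G_0\|\theta'-\theta\|\le1/3$. The ratio $w$ in Condition~3 lies in $[e^{-x},e^x]$ and has mean one, so $\Ex w^3=1+\Ex[(w-1)^2(w+2)]\le1+5x^2$. The Gaussian policy
\begin{equation}\label{eq:gauss}
\pi_\theta=\mathcal N(\alpha\theta,I_d),\qquad \alpha=G/\sqrt{d+3},
\end{equation}
also satisfies \underline{A1}. For it, the three expectations are $\alpha^8d(d+2)(d+4)(d+6)$, $\alpha^8$ and $\exp(3\alpha^2\|\theta'-\theta\|^2)$.

For an episode sampled with parameter $\vartheta$, define
\begin{equation}\label{eq:est}
w_\vartheta(\theta;\omega)=\prod_{l=1}^n\frac{\pi_\theta(a_l|o_l)}{\pi_\vartheta(a_l|o_l)},\qquad
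g_\vartheta(\theta;\omega)=Z(\omega)\nabla_\theta w_\vartheta(\theta;\omega).
\end{equation}
Neither quantity requires knowledge of the environment.

\section{System Model and Problem Formulation}\label{sec:model}
\subsection{Local Sampling and Communication}
There are $N$ learners, each controlling one team in an independent copy of the same environment. The case $m=1$ is ordinary federated RL, and the case $N=1$ is a single multi-agent system. The learners are the vertices of a known undirected graph $\mathcal G$, which may be disconnected. Training lasts $K$ slots, where $K$ is a multiple of the averaging period $\tau$. Slot $k$ has three parts.
\begin{enumerate}
\item Learner $i$ collects a mini-batch of $p_i\ge1$ episodes. Unequal $p_i$ model unequal speeds.
\item Neighbors in $\mathcal G$ exchange messages $E\ge0$ times.
\item If $\tau$ divides $k$, a server round takes place, in which all learners may share all information.
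\end{enumerate}
After slot $K$ the server outputs $\hat\theta$. The total number of episodes is $S=K\sum_ip_i$.

An \emph{algorithm} is any measurable procedure that obeys this schedule. The behavior in each episode may be any function of a shared random seed and of the information that has reached the learner before the current slot. It need not belong to the policy class. Computation and message length are unrestricted.

\subsection{Optimization Objective}
We ask for the smallest $\epsilon$ such that some algorithm achieves $\|\nabla J(\hat\theta)\|\le\epsilon$ with probability at least $2/3$ in every environment. Let $\epsilon^\star$ be the supremum of this quantity over all policy classes that satisfy \underline{A1}.

The answer depends on the system through one number. For an integer $t\ge1$, let
\begin{equation}\label{eq:T}
V(t)=\begin{cases}\displaystyle\max_i\sum_{j:\,\dist_{\mathcal G}(i,j)\le Et}p_j,&t<\tau,\\[3mm] \sum_jp_j,&t\ge\tau,\end{cases}
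\qquad\qquad
T^\star=\max_{1\le t\le K}\ \min\Big\{\frac Kt,\sqrt{tV(t)}\Big\}.
\end{equation}
Here $V(t)$ is the sampling rate that can be pooled with a delay of order $t$. Up to constants, $T^\star$ is the largest $T$ for which the system can pool $T$ successive batches of $T^2$ episodes. Note that $1\le T^\star\le K$.

\section{Sample-Reuse Method}\label{sec:up}
Algorithm~\ref{alg} alternates between parallel sampling and off-line updating. It makes one update for each episode in the second half of a batch.

\begin{algorithm}[ht]
\caption{The sample-reuse method.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE initial parameter $\vartheta$, number of phases $R$, half batch size $B$
\STATE $\eta\gets1/(\sigma B)$
\FOR{phase $1,\dots,R$}
\STATE Collect episodes $\omega'_1,\dots,\omega'_B,\omega_1,\dots,\omega_B$ in parallel with $\pi_\vartheta$
\STATE $\theta_0\gets\vartheta$, \quad $v_0\gets B^{-1}\sum_bg_\vartheta(\vartheta;\omega'_b)$
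\FOR{$b=1,\dots,B$}
\STATE $\theta_b\gets\theta_{b-1}+\eta\,v_{b-1}/\|v_{b-1}\|$, where $0/0=0$
\STATE $v_b\gets v_{b-1}+g_\vartheta(\theta_b;\omega_b)-g_\vartheta(\theta_{b-1};\omega_b)$
\ENDFOR
\STATE $\vartheta\gets\theta_B$
\ENDFOR
\RETURN $\hat\theta$, chosen uniformly among the iterates $\theta_0,\dots,\theta_{B-1}$ of all phases
\end{algorithmic}
\end{algorithm}

\stmt{Theorem 1 (\underline{T1})}\emph{Under \underline{A1}, in every environment, Algorithm~\ref{alg} satisfies}
\begin{equation}\label{eq:up}
\Ex\|\nabla J(\hat\theta)\|\le\frac\sigma R+\frac{165\,\sigma}{\sqrt B}.
\end{equation}
\emph{In every system of Section~\ref{sec:model}, it can be scheduled so that $\Ex\|\nabla J(\hat\theta)\|\le260\,\sigma/T^\star$.}

\medskip\noindent The proof is in Appendix~\ref{app:up}.

\rem Accuracy $\epsilon$ is reached with $R=O(\sigma/\epsilon)$ phases and $2RB=O((\sigma/\epsilon)^3)$ episodes, with no explicit dependence on $d$. When the batches are pooled through the server, raw episodes need not leave the learners. Line~4 is an ordinary gradient average. For Lines~5--8, the server passes the pair $(\theta,v)$ to the learners in turn, and each applies the updates for its own episodes. A learner then uploads at most three vectors per phase. This relay is sequential, but it involves no interaction with the environment.

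For some policy classes a small gradient implies near-optimality. Fisher-non-degenerate classes are an example \cite{fat}.

\stmt{Corollary 1 (\underline{C1})}\emph{Assume \underline{A1}, and suppose that $\|\nabla J(\theta)\|\ge\mu(J^\star-J(\theta)-\epsilon_0)$ for all $\theta$, where $0<\mu\le\sigma$, $J^\star\le1$ and $\epsilon_0\ge0$. The final parameter of Algorithm~\ref{alg} satisfies}
\[
J^\star-\Ex J(\vartheta)\le\epsilon_0+e^{-\mu R/\sigma}+\frac{165\,\sigma}{\mu\sqrt B}.
\]
Thus $O((\sigma/\mu)\log(1/\epsilon))$ rounds and $\tilde O((\sigma/\mu)^3\epsilon^{-2})$ episodes give error $\epsilon_0+\epsilon$. The proof is also in Appendix~\ref{app:up}.

\section{Convergence Bound for All Algorithms}\label{sec:low}
\stmt{Theorem 2 (\underline{T2})}\emph{Fix $G,m,H$ and any system of Section~\ref{sec:model}. Let $d\ge C\log(2S)$ be a multiple of $8$, and take the Gaussian policy \eqref{eq:gauss}. For every algorithm there is an environment with returns in $\{0,1\}$ in which, with probability at least $9/10$,}
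\begin{equation}\label{eq:low}
\|\nabla J(\hat\theta)\|\ge\frac{c\,\sigma}{d^3\,T^\star}.
\end{equation}
The proof occupies Appendices~\ref{app:cor}--\ref{app:low}. Taking the smallest admissible $d$, and applying Markov's inequality to \underline{T1}, we obtain the main conclusion.

\stmt{Corollary 2 (\underline{C2})}\emph{For every system of Section~\ref{sec:model},}
\[
\frac{c}{\log^3(2S)}\cdot\frac{G\sqrt{mH}}{T^\star}\ \le\ \epsilon^\star\ \le\ 780\cdot\frac{G\sqrt{mH}}{T^\star}.
\]

\rem The hard reward function contains a raised corridor made of $T\approx2T^\star$ rooms. The floor rises by about $1/T$ per room, and the corridor has stationary points only in its last room. Its walls are steep, so they are easy to detect. A corridor of constant width could therefore be followed with few episodes. We instead let each room widen gradually and end in a ball, from which the next room leaves through a narrow opening. The opening lies in one of exponentially many directions, so probing the wall is useless. The only other clue is the slope of the floor, and reading it takes at least $T^2$ episodes. These episodes help only after the room has been found.

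A bounded function also has approximate minima and saddle points, and an algorithm could output one of those. We handle this with a periodic background whose stationary points form a lattice. At each lattice point, at least half of the coordinates are at a maximum or at least half are at a minimum. We attach a rising or falling corridor in those coordinates.

\section{Case Studies}\label{sec:case}
We evaluate \underline{C2} in three settings. For brevity, $p_i=1$ and logarithmic factors are omitted.

\subsection{Periodic Averaging}
Let $E=0$, and let $R=K/\tau$ be the number of server rounds. Then \eqref{eq:T} gives
\[
T^\star\asymp\min\big\{(NK)^{1/3},\ R+K^{1/3}\big\}.
\]
Accuracy $\epsilon$ therefore requires $NK\gtrsim(\sigma/\epsilon)^3$. It also requires $R\gtrsim\sigma/\epsilon$, unless $K\gtrsim(\sigma/\epsilon)^3$, in which case one learner could do the whole task. These conditions are sufficient as well. Since $K\ge R$, linear speedup extends to $N\asymp(\sigma/\epsilon)^2$ learners and no further.

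\subsection{Local Interactions}
Let $E=1$ and $\tau=K$, so the server only reads the result. On a path with $N\ge\sqrt K$ learners, such as a vehicle platoon, $V(t)\asymp\min\{t,N\}$ for $t<K$, and $\epsilon^\star\asymp\sigma K^{-1/2}$. On a large planar grid, $\epsilon^\star\asymp\sigma K^{-3/5}$. An isolated learner has $\epsilon^\star\asymp\sigma K^{-1/3}$. The algebraic connectivity of the path and the grid tends to zero as $N$ grows, yet both keep a polynomial advantage. Algebraic connectivity governs the consensus-based bound of \cite{xu}, while the optimal bound is governed by the growth of neighborhoods.

\subsection{Agents in the Same Environment}
The episode complexity is $(mH)^{3/2}G^3\epsilon^{-3}$. Adding copies of the environment divides the training time. Adding agents that share one environment and one normalized return multiplies the worst-case cost by $m^{3/2}$. Such agents cannot in general be treated as independent sources of gradients.

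\section{Conclusions}\label{sec:con}
This paper has determined the minimax gradient norm of FMARL within a factor $O(\log^3 S)$ for every system in the model. The exponent $3$ of variance-reduced policy gradients cannot be improved by any use of the episodes. The number of communication rounds, however, can be reduced from $\epsilon^{-2}$ to $\epsilon^{-1}$.

Three questions remain. The logarithmic gap is open. The upper bound assumes copies of one environment, and it uses long messages when batches are pooled through $\mathcal G$. Finally, Algorithm~\ref{alg} uses ratios of whole episodes, and we do not know whether the per-step clipped objective of PPO attains the same rate.

\appendices
\section{Proof Preliminaries}
\stmt{Lemma 1.}\emph{Assume \underline{A1}. Let $\omega$ be sampled with parameter $\vartheta$, and let $\theta,\theta'$ lie within distance $1/\sigma$ of $\vartheta$. Then}
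\[
\Ex g_\vartheta(\theta;\omega)=\nabla J(\theta),\qquad
\Ex\|g_\vartheta(\theta;\omega)\|^2\le(9\sigma)^2,\qquad
\Ex\|g_\vartheta(\theta;\omega)-g_\vartheta(\theta';\omega)\|^2\le(65\sigma^2)^2\|\theta-\theta'\|^2.
\]
\emph{Moreover, $\nabla J$ is $65\sigma^2$-Lipschitz and $\|\nabla J\|\le\sigma$.}

\begin{proof}
By \underline{A1} and H\"older's inequality, the derivatives of the likelihood ratios are locally bounded in $L^2$. This justifies differentiation under the expectation. In particular, each score has conditional mean zero. Hence $s=\sum_l\nabla\log\pi_\theta(a_l|o_l)$ is a sum of martingale differences under $\theta$, and $\Ex_\theta\|s\|^2\le\sigma^2$.

Burkholder's inequality \cite{burk} bounds the $L^8$ norm of a Hilbert-valued martingale by $7$ times that of its square function. With Minkowski's inequality this gives
\[
(\Ex_\theta\|s\|^8)^{1/8}\le7\sigma,\qquad(\Ex_\theta\|\nabla s\|^4)^{1/4}\le\sigma^2.
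\]
Write $w=w_\vartheta(\theta;\omega)$. Applying Condition~3 to the decisions one at a time gives $\Ex_\theta w^2=\Ex_\vartheta w^3\le\exp(\sigma^2\|\theta-\vartheta\|^2)\le e$. For any random variable $X$, therefore,
\[
\Ex_\vartheta[w^2X^2]=\Ex_\theta[wX^2]\le e^{1/2}(\Ex_\theta X^4)^{1/2}.
\]
We have $g_\vartheta=Zws$ and $\nabla g_\vartheta=Zw(ss^\top+\nabla s)$. Their $L^2$ norms under $\vartheta$ are at most $7e^{1/4}\sigma\le9\sigma$ and $50e^{1/4}\sigma^2\le65\sigma^2$.

Differentiating $J(\theta)=\Ex_\vartheta[Zw]$ proves unbiasedness. Integrating $\nabla g_\vartheta$ from $\theta$ to $\theta'$ proves the third bound. That bound makes $\nabla J$ locally, and hence globally, $65\sigma^2$-Lipschitz. Finally, $\|\nabla J(\theta)\|=\|\Ex_\theta[Zs]\|\le\sigma$.
\end{proof}

\section{Proofs of Theorem 1 and Corollary 1}\label{app:up}
\begin{proof}[Proof of Theorem 1]
All iterates of a phase lie within $B\eta=1/\sigma$ of $\vartheta$. Given $\vartheta$, the episode $\omega_b$ is independent of $\theta_0,\dots,\theta_b$ and $v_0,\dots,v_{b-1}$. By Lemma~1, the errors $e_b=v_b-\nabla J(\theta_b)$ form a martingale, and
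\[
\Ex\|e_b\|^2\le\frac{81\sigma^2}B+B(65\sigma^2\eta)^2\le\frac{(66\sigma)^2}B.
\]
We have $\langle\nabla J(\theta_b),v_b/\|v_b\|\rangle\ge\|\nabla J(\theta_b)\|-2\|e_b\|$, also when $v_b=0$. By smoothness,
\begin{equation}\label{eq:step}
\Ex J(\theta_{b+1})-\Ex J(\theta_b)\ge\eta\Big(\Ex\|\nabla J(\theta_b)\|-\frac{132\sigma}{\sqrt B}-\frac{33\sigma}B\Big)\ge\eta\Big(\Ex\|\nabla J(\theta_b)\|-\frac{165\sigma}{\sqrt B}\Big).
\end{equation}
Sum over all $RB$ updates. The left side totals at most $1$, and $RB\eta=R/\sigma$. This proves \eqref{eq:up}.

We now give the schedule. If $T^\star<3$, the initial parameter suffices, since $\|\nabla J\|\le\sigma$. Otherwise let $t$ attain the maximum in \eqref{eq:T}. Then $K\ge3t$ and $tV(t)\ge9$. Put $B=\lfloor tV(t)/2\rfloor$, so that $\sqrt B\ge2T^\star/3$.

If $t\ge\tau$, use phases of $\tau\lceil t/\tau\rceil\le\min\{2t,K\}$ slots. All learners sample, and each phase ends in a server round.

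If $t<\tau$, let learner $i$ attain $V(t)$, and use phases of $3t$ slots. In the first $t$ slots, $\vartheta$ travels from $i$ to all learners within distance $Et$. In the next $t$ slots they sample. In the last $t$ slots their episodes travel to $i$, which performs the updates.

In both cases $R\ge K/(6t)\ge T^\star/6$. Substituting in \eqref{eq:up} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary 1]
Let $\Delta_k$ be the value of $J^\star-\epsilon_0-\Ex J$ after $k$ updates. By \eqref{eq:step}, $\Delta_{k+1}\le(1-\eta\mu)\Delta_k+165\eta\sigma/\sqrt B$. Since $\Delta_0\le1$ and $\eta\mu\le1$, iterating $RB$ times gives the claim.
\end{proof}

\section{The Corridor Function}\label{app:cor}
Let $D=d/2$, and fix an integer $T\ge3$. We use the constants
\[
\rho=10^5,\qquad\ell=2000\rho,\qquad h=20\ell^2\sqrt D,\qquad M=30\ell^2T\sqrt D,\qquad\delta=\frac1{4\sqrt D}.
\]
The function $\clip$ truncates a number to $[0,1]$, and $\partial_w$ denotes the derivative along a vector $w$. All functions below are locally Lipschitz, and statements about derivatives hold almost everywhere. In this sense, the derivative of a finite maximum or minimum is that of a function attaining it.

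\subsection{Construction}
Split the coordinates of $\Rr^D$ into two blocks of size $D/2$. For $j=1,\dots,T$, choose independently a uniform subset of size $D/4$ in block $j\bmod2$. Let $u_j$ be its indicator vector, scaled to unit length. With $\mathbf e=D^{-1/2}(1,\dots,1)$,
\[
u_j\ge0,\qquad\langle u_j,u_{j+1}\rangle=0,\qquad\langle u_j,\mathbf e\rangle=1/2.
\]
Put $z_0=z_1=0$ and $z_{j+1}=z_j+\ell u_j$ for $j\ge1$. Let $\Gamma_j$ be the segment $[z_j,z_{j+1}]$, so $\Gamma_0=\{0\}$. Let $\gamma:[0,T\ell]\to\Rr^D$ traverse these segments at unit speed. Projection on $\mathbf e$ shows that
\begin{equation}\label{eq:sep}
\|\gamma(s)-\gamma(s')\|\ge|s-s'|/2.
\end{equation}
Set $\psi_0(x)=\|x\|-100\rho$ and $v_0(x)=-\|x\|^2/2$. For $1\le j\le T$, set
\begin{align*}
\psi_j(x)&=\min_{0\le s\le\ell}\big\{\|x-z_j-su_j\|-s/20\big\},\\
v_j(x)&=\max_{0\le s\le\ell}\big\{(j-1)\ell+s-\tfrac12\|x-z_j-su_j\|^2\big\},\\
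C_j&=\{x\ne z_j:\ \langle x-z_j,u_j\rangle\ge0.99\|x-z_j\|\}.
\end{align*}
The sublevel sets of $\psi_j$ describe room $j$, and $v_j$ is its floor. Each $\psi_j$ is convex and $1$-Lipschitz, and each $v_j$ is concave. The definitions give
\begin{equation}\label{eq:psi}
\dist(x,\Gamma_j)-100\rho\le\psi_j(x)\le\dist(x,\Gamma_j),\qquad\psi_{j-1}(x)\le\|x-z_j\|-100\rho.
\end{equation}
Let $\psi=\min_j\psi_j$, $v=\max_jv_j$ and $\phi=\clip(2-\psi/\rho)$. Define
\begin{equation}\label{eq:F}
P(x)=\phi(x)\big(v(x)+h+\|x\|_1\big),\qquad F(x)=-\|x\|_1+P(x).
\end{equation}
Thus $F=v+h$ where $\psi\le\rho$, and $F=-\|x\|_1$ where $\psi\ge2\rho$. A superscript $(j)$ denotes the same construction using only the indices $0,\dots,j$. In particular, $P^{(j)}$ depends only on $u_1,\dots,u_j$.

Where $\psi\le3\rho$, the point is within $103\rho$ of the path, so $v\ge-\ell^2$ and
\begin{equation}\label{eq:gap}
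v(x)+h+\|x\|_1\ge19\ell^2\sqrt D.
\end{equation}
The support of $P$ lies in $\{\|x\|\le2T\ell\}$, and $v\le T\ell$. Hence $0\le P\le M$. The same statements hold for each $P^{(j)}$.

\subsection{Geometry}
\stmt{Lemma 2.}\emph{(a) If $j\ge1$, $\psi_j(x)\le3\rho$ and $\|x-z_j\|\ge100\rho$, then $x\in C_j$.}

\emph{(b) Suppose $\|x-\gamma(s_0)\|\le103\rho$. Choose $j\in\{1,\dots,T+1\}$ with $|s_0-(j-1)\ell|\le\ell/2$, and call $j$ an anchor of $x$. On the unit ball around $x$, every $i\notin\{j-1,j\}$ satisfies $\psi_i\ge290\rho$ and $v_i<v$. On this ball, $\|\nabla v\|\le2\ell$ and the distance to $z_j$ is at most $1104\rho$. If $j=T+1$, then $x\in C_T$.}

\emph{(c) Given all vectors other than $u_j$, a fixed point lies in $C_j$ with probability at most $2^{-D/8}$.}

\begin{proof}
(a) Let $r=\|x-z_j\|$, let $s$ attain $\psi_j(x)$, and let $q=\|x-z_j-su_j\|$. Then $q\le3\rho+s/20\le0.03r+(r+q)/20$, so $q\le0.09r$. The cosine between $x-z_j$ and $u_j$ is therefore at least $\sqrt{1-0.09^2}>0.99$.

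(b) Let $\|x'-x\|\le1$. A point $\gamma(s)$ of such a segment $\Gamma_i$ has $\Delta:=|s-s_0|\ge1000\rho$. By \eqref{eq:sep}, $\|x'-\gamma(s)\|\ge\Delta/2-104\rho\ge0.39\Delta$. This gives $\psi_i(x')\ge290\rho$ and
\[
s-\tfrac12\|x'-\gamma(s)\|^2\le s_0+\Delta-0.07\Delta^2<s_0-\tfrac12(104\rho)^2\le v(x').
\]
Also $\|x'-z_j\|\le\ell/2+104\rho$. The gradient of $v$ at $x'$ is $\gamma(s)-x'$ for a maximizing $s$. That point lies on a segment incident to $z_j$, so the gradient has norm at most $2\ell$. If $j=T+1$, then $x$ is within $103\rho$ of $z_T+su_T$ for some $s\ge1000\rho$. The cosine between $x-z_T$ and $u_T$ is then at least $\sqrt{1-0.103^2}>0.99$.

(c) The vertex $z_j$ does not depend on $u_j$. Two values of $u_j$ for which the point lies in $C_j$ have squared distance at most $0.08$. Their supports differ in at most $0.02D$ of the $D/2$ coordinates. The binary entropy of $0.04$ is below $1/4$, so there are at most $2^{D/8}$ such values. The total number of values is $\binom{D/2}{D/4}\ge2^{D/4}$.
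\end{proof}

By part (b) and \eqref{eq:F}, $\|\nabla P\|\le M/\rho+2\ell+\sqrt D\le M$.

\subsection{A Common Ascent Direction}
To survive smoothing, one ascent direction must work on a whole ball.

\stmt{Lemma 3.}\emph{If $x\notin C_T$, there is $w\ne0$ such that $\partial_wF\ge\|w\|/200$ on the ball of radius $\delta$ around $x$.}

\begin{proof}
Let $x'$ range over this ball. Both $\|x'-x\|$ and $\|x'-x\|_1$ are at most $1/4$. For any point $z$ and $w=z-x$, concavity gives
\begin{equation}\label{eq:base}
\partial_w(-\|\cdot\|_1)(x')\ge\|x'\|_1-\|x'+w\|_1\ge\|x\|_1-\|z\|_1-\tfrac12.
\end{equation}
If $\psi(x)>5\rho/2$, then $P=0$ on the ball and $\|x\|\ge100\rho$. The choice $z=0$ in \eqref{eq:base} suffices. From now on $\psi(x)\le5\rho/2$. By Lemma~2(b), $x$ has an anchor $j\le T$.

\emph{An estimate on the wall.} Suppose $\psi(x)>\rho/2$. Let $w=z-x$ have norm at most $2\ell$, and suppose $\psi_i(z)\le0$ for every $i$ that attains $\psi$ somewhere on the ball. For these $i$, convexity gives $\partial_w\psi_i(x')\le\psi_i(x'+w)-\psi_i(x')\le-\rho/3$. So $\partial_w\phi\ge1/3$ wherever $\rho<\psi<2\rho$, and the level sets of $\psi$ in the ball have measure zero. By \eqref{eq:F} and \eqref{eq:gap},
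\begin{equation}\label{eq:wall}
\partial_wF\ge\tfrac{19}3\ell^2\sqrt D-(\sqrt D+2\ell)\,2\ell\ge\ell^2\qquad\text{wherever }\rho<\psi<2\rho.
\end{equation}

\emph{Case 1: $\psi(x)\le\rho/2$.} Here $F=v+h$ on the ball. Put $y=x'-z_j$ and $y_+=\langle y,u_j\rangle$. For $j\ge2$ put $y_-=\langle y,u_{j-1}\rangle$. Since $\|y\|\le\ell-1$, maximizing over $s$ gives
\begin{align*}
v_j(x')&=(j-1)\ell-\tfrac12\|y\|^2+\tfrac12\max\{1+y_+,0\}^2,\\
v_{j-1}(x')&=(j-1)\ell-\tfrac12\|y\|^2+\tfrac12\min\{1+y_-,0\}^2\qquad(j\ge2).
\end{align*}
Suppose $j=1$, or $y_-\ge-1/2$ at the center of the ball. Then $v=v_j$ on the ball, and $\partial_{u_j}v_j=\max\{1,-y_+\}\ge1$. Take $w=u_j$.

Otherwise $y_-\le-1/4$ on the ball. Take $w=u_{j-1}$. By orthogonality, $\partial_wv_j=-y_-\ge1/4$. Also $\partial_wv_{j-1}=\min\{1,-y_-\}\ge1/4$.

\emph{Case 2: $\rho/2<\psi(x)\le3\rho/2$.} Take $w=z_j-x$, so $0<\|w\|\le\ell$. We have $\psi<2\rho$ on the ball, and \eqref{eq:wall} applies. It remains to bound $\partial_wF=\partial_wv$ where $\psi<\rho$. Let $i\in\{j-1,j\}$. Since $z_j\in\Gamma_i$, we have $v_i(x'+w)\ge(j-1)\ell-1$. Since $\dist(x',\Gamma_i)\ge\psi_i(x')\ge\rho/2-1$, we have $v_i(x')\le j\ell-\rho^2/9$. By concavity, $\partial_wv_i(x')\ge\rho^2/9-\ell-1\ge\ell$.

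\emph{Case 3: $3\rho/2<\psi(x)\le5\rho/2$.} Let $i$ be the largest index with $\psi_i(x)\le3\rho$. Take $w=z_i-x$, so $0<\|w\|\le2\ell$. By Lemma~2(b), only the indices $i-1$ and $i$ can attain $\psi$ on the ball, and \eqref{eq:wall} applies. We have $\psi>\rho$ on the ball, so it remains to consider points where $F=-\|\cdot\|_1$.

If $i=0$, then $\|x\|_1-\|z_i\|_1\ge100\rho$. If $i\ge1$, then $\psi_{i-1}(x)>0$ and \eqref{eq:psi} give $\|x-z_i\|>100\rho$. Lemma~2(a) gives $x\in C_i$, so the direction of $x-z_i$ is within $0.15$ of $u_i$. Since $z_i\ge0$,
\[
\|x\|_1-\|z_i\|_1\ge\sqrt D\,\langle x-z_i,\mathbf e\rangle\ge(0.5-0.15)\cdot100\rho.
\]
In both cases \eqref{eq:base} is at least $34\rho\ge\|w\|/200$.
\end{proof}

\subsection{Information Available Outside the Cones}
\stmt{Lemma 4.}\emph{Let $1\le j\le T$, and suppose $x\notin C_i$ for all $i\ge j$. Then $P(x)=P^{(j)}(x)$ and $|P(x)-P^{(j-1)}(x)|\le\ell^2$.}

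\begin{proof}
Suppose $\psi_i(x)\le3\rho$ for some $i\ge j$. By Lemma~2(a), $\|x-z_i\|<100\rho$, so $\psi_{i-1}(x)<0$. If $i>j$, then also $\|x-z_{i-1}\|\ge100\rho$, and Lemma~2(a) gives the contradiction $x\in C_{i-1}$. So either no such $i$ exists, or $\psi_{j-1}(x)<0$. In both cases $\phi(x)=\phi^{(j)}(x)=\phi^{(j-1)}(x)$.

If this value is zero, we are done. Otherwise $x$ is within $103\rho$ of $\gamma(s_0)$ for some $s_0\le(j-1)\ell$, and so has an anchor at most $j$. Lemma~2(b) gives $v(x)=v^{(j)}(x)\le s_0+3\ell/2$. On the other hand, $v^{(j-1)}(x)\ge s_0-(103\rho)^2/2$. Hence $0\le v(x)-v^{(j-1)}(x)\le\ell^2$.
\end{proof}

\section{The Hard Environment}
Let $\Lambda=16M$. On $\Rr^d$ define the background $b(y)=-\sum_{i=1}^d\dist(y_i,2\Lambda\mathbb Z)$. For each lattice point $q\in\Lambda\mathbb Z^d$, fix a set $I_q$ of $D=d/2$ coordinates on which the integers $q_i/\Lambda$ have the same parity. Put $\varsigma_q=1$ if they are even and $\varsigma_q=-1$ if they are odd.

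Given $y\in\Rr^d$, let $q$ be a nearest lattice point, with ties broken by a fixed rule. Define
\[
x(y)=(y-q)_{I_q}\in\Rr^D,\qquad\chi(y)=\clip\Big(2-\frac8\Lambda\max_{i\notin I_q}|y_i-q_i|\Big),\qquad f(y)=b(y)+\varsigma_q\,\chi(y)\,P(x(y)).
\]
The last term vanishes unless $\|y-q\|_\infty\le\Lambda/4$. Hence $f$ is continuous and $3M$-Lipschitz, and $|f|\le d\Lambda+M\le33DM$. Only $P$ depends on the hidden vectors $u=(u_1,\dots,u_T)$. Put
\[
\kappa=\frac1{132DM},\qquad\lambda=\frac{\delta\sqrt n}{2\sqrt d}.
\]

The state of the environment records the time and the sum of all actions so far. The only reward comes at the last step. It is Bernoulli with mean
\begin{equation}\label{eq:rew}
\tfrac12+\kappa f(\lambda\bar a)\in[\tfrac14,\tfrac34],
\end{equation}
where $\bar a$ is the average of the $n$ actions. The mean stays in this interval if $P$ is replaced by any $P^{(j)}$. Under the policy \eqref{eq:gauss},
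\[
J(\theta)=\tfrac12+\kappa\,\Ex f\big(\lambda\alpha\theta+\lambda\xi/\sqrt n\big),\qquad\xi\sim\mathcal N(0,I_d).
\]

\stmt{Lemma 5.}\emph{Suppose $3Me^{-D}\le10^{-3}$. If $x(\lambda\alpha\theta)\notin C_T$, then $\|\nabla J(\theta)\|\ge c\sigma/(d^3T)$.}

\begin{proof}
Let $y=\lambda\alpha\theta$, with lattice point $q$. We first find a unit vector $w$ with $\partial_wf\ge1/200$ on the ball of radius $\delta$ around $y$. The corridors attached to other lattice points vanish on this ball.

Suppose $|y_i-q_i|>\delta$ for some $i\notin I_q$. Then $\partial_ib$ is constant on the ball and equals $1$ or $-1$. The corridor term has $i$th partial derivative of size at most $8M/\Lambda=1/2$. So the $i$th coordinate vector, with a suitable sign, works.

Otherwise $\chi=1$ on the ball. There $f(y')$ equals $\varsigma_qF((y'-q)_{I_q})$ plus a function of the other coordinates. Normalize the vector from Lemma~3, multiply it by $\varsigma_q$, and place it in the coordinates $I_q$.

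By Gaussian concentration, $\|\lambda\xi/\sqrt n\|>\delta$ has probability $\Pr(\|\xi\|>2\sqrt d)\le e^{-D}$. Hence
\[
\partial_wJ(\theta)\ge\kappa\lambda\alpha\Big(\frac{1-e^{-D}}{200}-3Me^{-D}\Big)\ge\frac{\kappa\lambda\alpha}{400}.
\]
Up to absolute constants, $\kappa=1/(Td^{3/2})$, $\lambda=\sqrt n/d$ and $\alpha=G/\sqrt d$.
\end{proof}

\section{Proof of Theorem 2}\label{app:low}
Draw $u$ at random and fix the algorithm's seed, which we take to include the randomness of its actions. The states in an episode are functions of the actions. An episode therefore amounts to choosing $\bar a$ and receiving one answer with mean \eqref{eq:rew}. We call it a \emph{query} at the point $x(\lambda\bar a)$. The output counts as one more query, at $x(\lambda\alpha\hat\theta)$. The \emph{level} of a query is the largest $j$ such that its point lies in $C_j$, or zero if there is none.

\stmt{Lemma 6.}\emph{Consider a sequence of at most $S+1$ queries, each determined by the earlier answers. Let $\nu_j$ be the position of the first query of level at least $j$, so $\nu_0=1$. For $1\le j\le T$, the event}
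\[
A_j=\{\nu_j<\infty\ \text{ and }\ \nu_j<\nu_{j-1}+T^2\}
\]
\emph{has probability at most $\big(2(S+1)T\,2^{-D/8}\big)^{1/2}$.}

\begin{proof}
Let $\mathbb P$ be the true joint law of $u$ and the answers. Under a second law $\mathbb Q$, draw $u$ in the same way but generate all answers with $P^{(j-1)}$ in place of $P$. Under $\mathbb Q$, the queries and $u_1,\dots,u_{j-1}$ are jointly independent of $u_j,\dots,u_T$. Lemma~2(c) and a union bound give $\mathbb Q(A_j)\le(S+1)T\,2^{-D/8}$.

Condition on $u$. Stop just before answering query number $\min\{\nu_j,\nu_{j-1}+T^2\}$, or at the end of the sequence. This is a stopping rule, because each query is known before its answer. The stopped history determines $A_j$.

By Lemma~4, queries before position $\nu_{j-1}$ have the same answer law under $\mathbb P$ and $\mathbb Q$. At most $T^2$ further queries are answered, and all have level below $j$. For each of them, Lemma~4 shows that the two means differ by at most $\kappa\ell^2\le1/(3960T)$. Both means lie in $[1/4,3/4]$. The likelihood ratio of one such answer therefore has conditional second moment at most $1+\frac{16}3(\kappa\ell^2)^2\le1+1/(2T^2)$ under $\mathbb Q$.

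Let $L$ be the likelihood ratio of the stopped history. Iterated conditioning gives $\Ex_{\mathbb Q}L^2\le(1+1/(2T^2))^{T^2}\le2$. By the Cauchy--Schwarz inequality, $\mathbb P(A_j)=\Ex_{\mathbb Q}[L\mathbf 1_{A_j}]\le\sqrt{2\,\mathbb Q(A_j)}$.
\end{proof}

\begin{proof}[Proof of Theorem 2]
Take $T=\lfloor2T^\star\rfloor+1$, so that $3\le T\le3T^\star\le3S$. Assign the output query to slot $K+1$.

For each of the $S+1$ queries, list all episodes whose outcomes can reach its learner before its slot under the communication schedule. For the output, list all episodes. Order the list by slot and append the query itself. The list does not depend on $u$. It contains the causal past of each of its members, so Lemma~6 applies to it. Some $A_j$ occurs in some list with probability at most
\[
(S+1)T\big(2(S+1)T\,2^{-D/8}\big)^{1/2}.
\]
For $d\ge C\log(2S)$ with $C$ large, this is at most $1/10$, and the hypothesis of Lemma~5 holds. Assume that no such event occurs. We show that the output has level below $T$.

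Suppose it has level $T$. Let $k_j$ be the first slot that contains a query of level at least $j$, so $k_0=1$ and $k_T\le K+1$. For $j\ge1$, consider the list of such a query in slot $k_j$. Its last position is $\nu_j$, and position $\nu_{j-1}$ lies in slot $k_{j-1}$ or later. Since $A_j$ does not occur,
\begin{equation}\label{eq:many}
\text{this list contains at least $T^2$ episodes from the slots }k_{j-1},\dots,k_j-1.
\end{equation}
These $T$ intervals of slots are nonempty and disjoint, so $T\le K$. Let $t=\lfloor2K/T\rfloor$, which lies between $1$ and $K$. At least $T/2$ of the intervals have length at most $t$. Call them short. Since $K/t\ge T/2>T^\star$, definition \eqref{eq:T} forces
\[
tV(t)\le(T^\star)^2<T^2.
\]

If $t\ge\tau$, a short interval contains at most $tV(t)$ episodes in total. This contradicts \eqref{eq:many}.

Let $t<\tau$. If a short interval has no server round, its episodes reach a learner by slot $k_j$ only from within distance $Et$. There are at most $tV(t)$ such episodes, which again contradicts \eqref{eq:many}. So every short interval contains a server round, and $K/\tau\ge T/2$. But then $\tau\le\lfloor2K/T\rfloor=t$, a contradiction.

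Hence $x(\lambda\alpha\hat\theta)\notin C_T$ with probability at least $9/10$, and in that event Lemma~5 gives \eqref{eq:low}. Averaging over the seed and over $u$ shows that one fixed $u$ has the same property.
\end{proof}

\end{document}
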